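# Near-Orthogonality: Breaking the Cubic Barrier for Community Recovery with Arbitrary Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the semi-random stochastic block model, a community of $\alpha n$ vertices sends out random edges, with probability $a/n$ inside the community and $b/n$ outside it. An adversary then chooses the edges of all other vertices. Steinhardt, Charikar and Valiant showed that exhaustive search recovers the community when $(a-b)^2/a\gg\alpha^{-2}\log(2/\alpha)$, but known efficient algorithms need $\alpha^{-3}$. We give an algorithm that needs only $\alpha^{-5/2}$. Its running time is a fixed polynomial in $n$, times a factor depending only on $\alpha$, $a/b$ and the accuracy. The result follows from a new deterministic criterion for list-decodable mean estimation, *near-orthogonality*. For nonnegative data, this criterion prevents the adversary from amplifying the sampling error by the usual factor $1/\alpha$. The main tool is a form of global correlation rounding that needs a spectral bound only on the hidden set.

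## 1 Introduction

How strong must a community be for us to find it efficiently, if nothing can be assumed about the rest of the network? Charikar, Steinhardt and Valiant (2017) formalized this question, building on Feige and Kilian (2001). It is also the setting of the conjecture in the work of Steinhardt, Charikar and Valiant (2018) on resilience, which we call SCV.

The problem is a game on a directed graph with $n$ vertices. An unknown set $S$ has size $k=\alpha n$. For $i\in S$, each arc $(i,j)$ is present independently, with probability $a/n$ if $j\in S$ and $b/n$ otherwise. Alice inspects these arcs and fills in the remaining rows of the adjacency matrix as she likes. Bob sees the result and knows $\alpha,a,b$. Since Alice can plant $1/\alpha-1$ convincing decoys, Bob may output $O(1/\alpha)$ sets. He wins if one of them is close to $S$.

Take $a>b$ for the moment. SCV showed that Bob can win in exponential time once
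$$\frac{(a-b)^2}{a}\gg\frac{\log(2/\alpha)}{\alpha^2}.$$
This is the Kesten–Stigum threshold up to the logarithm, and they conjectured that it is tight. The efficient algorithm of Charikar et al. (2017) has $\alpha^3$ in the denominator. To our knowledge the exponent $3$ has not been improved, even when $\alpha,a,b$ are constants and any polynomial running time is allowed.

The exponent has a simple source. The rows in $S$ are only $\alpha n$ samples in dimension $n$, so their empirical variance in the worst direction is about $1/\alpha$ times the true variance. List decoding under a variance bound loses another factor $1/\alpha$. The squared signal is proportional to $\alpha$, which gives the third. Searching through the top singular space does not help, because Alice can create linearly many large singular values by duplicating rows.

In this paper we lower the exponent to $5/2$. The inflated variance comes mostly from the *diagonal* of the Gram matrix, and we show that the diagonal need not be paid for twice. Our criterion therefore treats it separately.

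For points $x_1,\dots,x_n$, let $G_{ij}=\langle x_i,x_j\rangle$, and let $N$ be $G$ with its diagonal set to zero. A subscript $S$ denotes a principal submatrix. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\circ$ for the entrywise product.

**Definition 1 (Near-orthogonality).** Let $0<\lambda\le\gamma$. A set $S\subseteq[n]$ is *$(\lambda,\gamma)$-nearly orthogonal* if $\|G_S\|\le\gamma$ and
$$N_S\preceq\lambda I+B\quad\text{for some }B\succeq0\text{ with }\operatorname{tr}B\le\gamma .$$

The matrix $B$ absorbs a few large eigenvalues, such as the one caused by the mean. The parameter $\lambda$ controls Bob's error, while $\gamma$ affects only his running time and list size.

We now state the results, moving from deterministic data to samples and then to graphs.

### 1.1 Efficient List Decoding

Our first result is that the sums of all nearly orthogonal sets lie close to a list whose length does not depend on $n$ or on the dimension.

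**Theorem 2.** *Let $x_1,\dots,x_n\in\mathbb R^d$ have nonnegative inner products, and let $r=\gamma/\lambda$. There is a deterministic algorithm, running in time $\exp(O(r^7\log 2r))\cdot\mathrm{poly}(n,d)$, that outputs $\exp(O(r^7\log 2r))$ vectors with the following property. For every $(\lambda,\gamma)$-nearly orthogonal set $S$, some output $y$ satisfies*
$$\Big|y-\sum_{i\in S}x_i\Big|^2\le 2\sum_{i\in S}|x_i|^2+10\lambda n .$$

The first term is a sum over $S$ only. An algorithm based on a variance bound effectively pays for a diagonal entry at each of the $n$ points.

Appendix A shows that the term $\lambda n$ is optimal up to a constant. It also shows that the theorem is false if negative inner products are allowed.

### 1.2 Finite-Sample Concentration

Half of an i.i.d. sample is nearly orthogonal, assuming only finite second moments. This leads to the following guarantee.

**Theorem 3.** *Let $\pi$ be a distribution on the nonnegative orthant of $\mathbb R^d$, with mean $\mu$ and covariance $\Sigma$. Suppose $k=\alpha n$ of $n$ given points are independent samples from $\pi$, and the rest are arbitrary. Suppose we are also given $k$ and positive numbers*
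$$\lambda_0\ge k\|\Sigma\|+\sqrt k\,\|\Sigma\|_F,\qquad \gamma_0\ge\lambda_0+k|\mu|^2+\operatorname{tr}\Sigma .$$
*Then in time $2^{\mathrm{poly}(\gamma_0/\lambda_0)}\mathrm{poly}(n,d)$ we can output $2^{\mathrm{poly}(\gamma_0/\lambda_0)}$ vectors such that, with probability at least $1-2e^{-0.09k}$, one of them satisfies*
$$|\hat\mu-\mu|^2=O\Big(\frac{\mathbb E_\pi|x|^2}{k}+\frac{\lambda_0}{\alpha k}\Big).$$
*The success event depends only on the samples from $\pi$.*

The standard guarantee under bounded covariance is $(\|\Sigma\|+\operatorname{tr}\Sigma/k)/\alpha$. In Theorem 3, with the smallest allowed $\lambda_0$, the factor $1/\alpha$ multiplies only $\|\Sigma\|+\|\Sigma\|_F/\sqrt k$. For isotropic data with $k\ll d$, the amplified term thus drops from order $d/k$ to order $\sqrt{d/k}$.

### 1.3 Stochastic Block Models

Rows of an adjacency matrix are nonnegative, so Theorem 3 applies to them. Resilience then lets us shorten the list to the optimal order. This gives our main result.

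**Theorem 4.** *There is an absolute constant $K$ such that the following holds. Let $\delta\in(0,1)$, and consider the semi-random block model with $a\ne b$ and*
$$(a-b)^2\ \ge\ \frac K\delta\Big(\frac{a\log(e/\alpha)}{\alpha^2}+\frac{b}{\alpha^{5/2}}\Big).\tag{1}$$
*There is an algorithm that outputs at most $2/\alpha$ sets such that, with probability $1-O(e^{-\Omega(\alpha n)})$, one of them satisfies $|\hat S\triangle S|\le\delta\alpha n$. This holds against every adaptive adversary. The running time is*
$$2^{\mathrm{poly}\left(\frac1\alpha,\ \frac1\delta,\ \frac{a+b}{|a-b|}\right)}\cdot n^{O(1)},$$
*where the exponent of $n$ is an absolute constant.*

For $a>b$, condition (1) holds as soon as $(a-b)^2/a\ge3K/(\delta\alpha^{5/2})$. When $b\le\sqrt\alpha\,a$, it matches the condition that SCV obtained by exhaustive search. The theorem allows constant degrees, and it covers the disassortative case $a<b$. It also extends to undirected graphs (Section 5.3).

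The theorem has two limitations. It removes half of the gap between the exponents $3$ and $2$, and we do not know whether the other half can be removed. Also, its running time is exponential in a power of $1/\alpha$ and of $(a+b)/|a-b|$, whereas the earlier algorithms at exponent $3$ are fully polynomial. It is aimed at the usual block model regime, in which $\alpha$ and $a/b$ are fixed as $n$ grows.

### 1.4 Technical Highlights and Roadmap

The key step is Lemma 5. Global correlation rounding usually requires the *input* graph to have few large eigenvalues, which Alice can prevent. We only know such a bound on the unknown set $S$. We write that bound as a constraint in a semidefinite program, and then test the constraint against the covariance matrix of the program's own solution. This produces the quantity we want to bound, plus a sum of squares weighted by the entries of $N$. Since those entries are nonnegative, the extra sum can be dropped.

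A second point is that we never certify resilience, which is the expensive step in the SCV estimator. Once a list of bounded size is available, resilience needs to be checked only in the directions that separate its members. That check is a linear program.

Section 2 proves Lemma 5. Sections 3, 4 and 5 prove Theorems 2, 3 and 4, respectively.

### 1.5 Related Work

Cherapanamjeri, Mohanty and Yau (2020) gave a fast algorithm for this model at exponent $3$. McKenzie, Mehta and Trevisan (2020) obtained the same exponent for planted independent sets, while also tolerating monotone changes. For planted cliques at density $1/2$, Buhai, Kothari and Steurer (2023) and Błasiok, Buhai, Kothari and Steurer (2024) came close to the lower bound of Steinhardt (2017). Their arguments use the clique structure and dense graphs. Liu and Moitra (2022) and Ding, d'Orsi, Hua and Steurer (2023) treat block models in which a small fraction of the vertices is corrupted. Makarychev, Makarychev and Vijayaraghavan (2012) and Ghoshal and Louis (2022) exploit spectral assumptions on a hidden subgraph, for cut problems and for constraint satisfaction with few outliers.

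Our proof uses several known ideas:

- Global correlation rounding is due to Barak, Raghavendra and Steurer (2011) and Guruswami and Sinop (2011).
- Our branching combines subspace enumeration (Kolla, 2011) with an energy increment in the manner of Frieze and Kannan (1999).
- Minimum-norm solutions were used for list decoding by Karmalkar, Klivans and Kothari (2019) and Raghavendra and Yau (2020).
- Squaring correlations appears in algorithms for expanding input graphs (Arora et al., 2008; Bafna, Hsieh and Kothari, 2025; Buhai, Hua, Steurer and Vári-Kakas, 2025).
- Deleting the diagonal of a Gram matrix is familiar from non-robust bipartite block models (Florescu and Perkins, 2016).
- Grothendieck's inequality was brought to sparse random graphs by Guédon and Vershynin (2016) and Le, Levina and Vershynin (2017).
- Our final step adapts the pigeonhole argument of SCV and the list reduction of Diakonikolas, Kane and Stewart (2018).

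## 2 From Small Global Correlation to Small Variance

We relax the indicator vector $1_S$ to a vector $p$, and the matrix $1_S1_S^\top$ to a matrix $W$. Definition 1 becomes the following convex constraints on $(p,W,B)$:
$$W\succeq pp^\top,\qquad W_{ii}=p_i\ \text{ for all } i,\tag{2}$$
$$G\circ W\preceq\gamma\operatorname{diag}(p),\tag{3}$$
$$N\circ W\preceq\lambda\operatorname{diag}(p)+B,\qquad B\succeq0,\qquad\operatorname{tr}B\le\gamma.\tag{4}$$
Every $(\lambda,\gamma)$-nearly orthogonal set gives a feasible point, after padding its matrix $B$ with zeros. Constraint (2) implies $0\le p_i\le1$.

Let $C=W-pp^\top$. If $(p,W)$ were the moments of a random set, then $C$ would be the covariance of its indicator, and $\langle G,C\rangle$ would be the variance of the sum of its points. We show that this variance is small whenever $C$ has no very large eigenvalue. Throughout, $\eta=\lambda/\gamma\le1$.

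**Lemma 5.** *Suppose $G$ has nonnegative entries, $(p,W,B)$ satisfies (2)–(4), and $\|C\|\le\eta^3n$. Then*
$$\langle G,C\rangle\le2\sum_iG_{ii}\,p_i+5\lambda n .$$

*Proof.* Let $q_i=p_i+\eta$, $e_i=p_i/q_i$ and $f_i=\eta/q_i$. Let $Q,E,F$ be the corresponding diagonal matrices, so that $E+F=I$. Since $(E-F)C(E-F)\succeq0$, we have
$$C\preceq2ECE+2FCF.\tag{5}$$
We bound the contributions of the two terms separately.

**The main term.** We test (4) against the positive semidefinite matrix $X=Q^{-1}CQ^{-1}$. Using $W_{ij}=p_ip_j+C_{ij}$ and $N_{ij}\ge0$,
$$\langle N\circ W,X\rangle=\sum_{i,j}N_{ij}\Big(e_ie_jC_{ij}+\frac{C_{ij}^2}{q_iq_j}\Big)\ \ge\ \langle N,ECE\rangle .$$
For an upper bound, note that $C_{ii}\le p_i$, so $p_iX_{ii}\le1$. Also $\|X\|\le\|C\|/\eta^2\le\eta n$. Hence (4) gives
$$\langle N\circ W,X\rangle\le\lambda\sum_ip_iX_{ii}+\|X\|\operatorname{tr}B\le\lambda n+\gamma\eta n=2\lambda n .$$
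Restoring the diagonal of $G$, we obtain
$$\langle G,ECE\rangle\le2\lambda n+\sum_iG_{ii}\,p_i.\tag{6}$$

**The remainder.** We have $p_if_i^2=p_i\eta^2/(p_i+\eta)^2\le\eta/4$. Since $C\preceq W$ and $G\succeq0$, constraint (3) gives
$$\langle G,FCF\rangle\le\langle G,FWF\rangle=f^\top(G\circ W)f\le\gamma\sum_ip_if_i^2\le\frac{\lambda n}4.\tag{7}$$
Take the inner product of (5) with $G$ and substitute (6) and (7). ∎

## 3 An Efficient Recovery Algorithm

We now prove Theorem 2. We need to reach a solution for which $\|C\|$ is small, and we need that solution to be related to $S$. Both are achieved by minimizing
$$\Phi(p,W)=p^\top Gp+\lambda|p|^2+\frac\lambda n\|W\|_F^2 .$$
This is a positive definite quadratic form. So if $z$ minimizes $\Phi$ over a convex set, every $z'$ in that set satisfies
$$\Phi(z')\ge\Phi(z)+\Phi(z'-z).\tag{8}$$

Set $\epsilon=\eta^3$. As is customary, we treat convex programs as solved exactly. The feasible regions are bounded, and inverse-polynomial accuracy is enough for the analysis.

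**Algorithm 1.** For each pair $s,t$ of integer multiples of $\lambda n$ in $[0,\gamma n]$, start from the constraints (2)–(4) together with
$$\sum_iG_{ii}\,p_i\le s+\lambda n,\qquad\langle G,W\rangle\ge t.\tag{9}$$
Run the following recursion, allowing at most $27\eta^{-7}$ branchings along any path.

1. If the constraints are infeasible, return. Otherwise minimize $\Phi$, obtaining $(p,W)$ and $C=W-pp^\top$.
2. If $\|C\|\le\epsilon n$, output $y=\sum_ip_ix_i$ and return.
3. Otherwise let $v$ be a unit top eigenvector of $C$. For each integer multiple $c$ of $\sqrt{\epsilon n}$ in $[-2\sqrt n,2\sqrt n]$, recurse with the additional linear constraint
$$v^\top Wv-2c\langle v,p\rangle+c^2\le\epsilon n/4.\tag{10}$$

*Proof of Theorem 2.* There are $O(\eta^{-2})$ starting points, and each call has $O(\eta^{-3/2})$ children. This gives the stated time and list size.

Fix a nearly orthogonal set $S$, and put $z_S=(1_S,1_S1_S^\top)$. We follow a path on which $z_S$ stays feasible.

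**Choosing the path.** Both $\operatorname{tr}G_S$ and $1_S^\top G1_S$ lie in $[0,\gamma n]$. Let $s$ and $t$ be these two numbers rounded down to multiples of $\lambda n$. Then $z_S$ satisfies (9). At each branching, choose the $c$ nearest to $\langle v,1_S\rangle$. At $z_S$, the left side of (10) equals $(\langle v,1_S\rangle-c)^2$, which is at most $\epsilon n/4$. So every minimum along the path is at most
$$\Phi(z_S)\le1_S^\top G1_S+2\lambda n\le3\gamma n.\tag{11}$$

**The path ends in an output.** Let $(p,W)$ and $(p',W')$ be consecutive minimizers, with matrices $C$ and $C'$. At $(p',W')$, the left side of (10) equals $v^\top C'v+(\langle v,p'\rangle-c)^2$. Thus $v^\top C'v\le\epsilon n/4$, whereas $v^\top Cv>\epsilon n$. Since $|p|,|p'|\le\sqrt n$,
$$\frac{3\epsilon n}4\le v^\top(C-C')v\le\|W-W'\|_F+2\sqrt n\,|p-p'|\le\sqrt5\,\Big(\|W-W'\|_F^2+n|p-p'|^2\Big)^{1/2}.$$
The new minimizer is feasible for the old program. By (8), the minimum increases by at least
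$$\frac\lambda n\cdot\frac{9\epsilon^2n^2}{80}\ \ge\ \frac{\lambda\epsilon^2n}9 .$$
By (11), this can happen at most $27\gamma/(\lambda\epsilon^2)=27\eta^{-7}$ times. The path therefore reaches an output $y$, coming from some $(p,W)$ with $\|C\|\le\eta^3n$.

**The output is accurate.** Apply (8) with $z'=z_S$, and then (11) and (9):
$$\begin{aligned}\Big|y-\sum_{i\in S}x_i\Big|^2=(1_S-p)^\top G(1_S-p)&\le\Phi(z_S)-\Phi(p,W)\\&\le1_S^\top G1_S+2\lambda n-p^\top Gp\\&\le\langle G,W\rangle+3\lambda n-p^\top Gp\\&=\langle G,C\rangle+3\lambda n .\end{aligned}$$
By Lemma 5 and (9), $\langle G,C\rangle\le2\operatorname{tr}G_S+7\lambda n$. This completes the proof. ∎

## 4 Finite-Sample Concentration

In this section we prove Theorem 3. Label the samples from $\pi$ as $x_1,\dots,x_k$. Let $z_i=x_i-\mu$, let $Z$ be the matrix with rows $z_i$, and let $H$ be $ZZ^\top$ with its diagonal set to zero.

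The operator norm of $H$ can be large, for instance because of a few vertices of high degree. We therefore first bound the weaker norm
$$\|H\|_{\infty\to1}=\max_{s,t\in\{\pm1\}^k}s^\top Ht,$$
and then prune the sample.

### 4.1 A Bound in Expectation

**Lemma 6.** $\mathbb E\|H\|_{\infty\to1}\le16k\lambda_0$.

*Proof.* Let $\sigma_i$ be independent random signs. For any bounded set $\mathcal U\subset\mathbb R^d$, symmetrization and the contraction principle (Ledoux and Talagrand, 1991) give
$$\mathbb E\sup_{u\in\mathcal U}\sum_i|\langle z_i,u\rangle|\ \le\ k\sup_{u\in\mathcal U}|\Sigma^{1/2}u|+2\,\mathbb E\sup_{u\in\mathcal U}\Big\langle\sum_i\sigma_iz_i,\,u\Big\rangle.\tag{12}$$
Taking $\mathcal U=\{\Sigma^{1/2}v:|v|\le1\}$ yields
$$\mathbb E\max_{t\in\{\pm1\}^k}|\Sigma^{1/2}Z^\top t|\le k\|\Sigma\|+2\sqrt k\,\|\Sigma\|_F.\tag{13}$$

Let $Z'$ be an independent copy of $Z$. Condition on $Z'$ and apply (12) with $\mathcal U=\{Z'^\top t:t\in\{\pm1\}^k\}$. Averaging over $Z'$ and using (13),
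$$\mathbb E\|ZZ'^\top\|_{\infty\to1}\le k\big(k\|\Sigma\|+2\sqrt k\,\|\Sigma\|_F\big)+2\sum_j\mathbb E\Big|\Big\langle\sum_i\sigma_iz_i,\,z'_j\Big\rangle\Big|\le4k\lambda_0 .$$
The last step holds because each inner product has second moment $k\|\Sigma\|_F^2$.

Finally, let $I$ be a uniformly random subset of $[k]$. Then $H$ is four times the average of its $I\times I^c$ block, padded with zeros. For fixed $I$, this block has the same law as the corresponding block of $ZZ'^\top$. Passing to a block does not increase the $\infty\to1$ norm, so the lemma follows by convexity. ∎

### 4.2 Pruning to a Nearly Orthogonal Set

We use the factorization form of Grothendieck's theorem (Pisier, 2012, Section 2). It says that for every real $k\times k$ matrix $H$, there are probability vectors $u,v$ such that
$$|s^\top Ht|\le2\|H\|_{\infty\to1}\Big(\sum_iu_is_i^2\Big)^{1/2}\Big(\sum_iv_it_i^2\Big)^{1/2}\quad\text{for all }s,t\in\mathbb R^k.\tag{14}$$

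Put $h_i=\langle z_i,\mu\rangle/|\mu|$, with $h_i=0$ if $\mu=0$. Call a set $T\subseteq[k]$ *good* if
$$\|H_T\|\le4000\lambda_0,\qquad\max_{i\in T}|z_i|^2\le120\operatorname{tr}\Sigma,\qquad\max_{i\in T}h_i^2\le120\|\Sigma\| .$$
Every subset of a good set is good.

**Lemma 7.** *With probability at least $1-2e^{-0.09k}$, there is a good set of size $\lceil k/2\rceil$.*

*Proof.* By Lemma 6 and Markov's inequality, with probability at least $1/2$ we have all three of
$$\|H\|_{\infty\to1}\le96k\lambda_0,\qquad\sum_i|z_i|^2\le6k\operatorname{tr}\Sigma,\qquad\sum_ih_i^2\le6k\|\Sigma\| .$$
On this event, take $u,v$ from (14). Delete every $i$ for which $u_i>20/k$, or $v_i>20/k$, or $|z_i|^2>120\operatorname{tr}\Sigma$, or $h_i^2>120\|\Sigma\|$. Each rule deletes at most $k/20$ indices. The remaining set $T$ has $\|H_T\|\le40\|H\|_{\infty\to1}/k$, so it is good.

Let $m$ be the largest size of a good set. We have shown that $\mathbb P[m\ge0.8k]\ge1/2$. Changing one sample changes $m$ by at most $1$, because goodness passes to subsets. Applying McDiarmid's inequality to both tails gives
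$$\mathbb P[m\ge0.8k]\cdot\mathbb P[m\le0.5k]\le e^{-(0.3k)^2/k},$$
and the lemma follows. ∎

*Proof of Theorem 3.* Replace any input point outside the orthant by $0$. Run Algorithm 1 with $\lambda=4000\lambda_0$ and $\gamma=8000\gamma_0$, and divide its outputs by $\lceil k/2\rceil$.

Let $T$ be the set from Lemma 7. We check that it is $(\lambda,\gamma)$-nearly orthogonal. The matrix $Z_T$ with rows $(z_i)_{i\in T}$ satisfies
$$\|Z_T\|^2\le\|H_T\|+\max_{i\in T}|z_i|^2\le4000\lambda_0+120\operatorname{tr}\Sigma.\tag{15}$$
Hence $\|G_T\|\le2k|\mu|^2+2\|Z_T\|^2\le\gamma$.

Next let $g_i=|\mu|+h_i$, and regard $g$ and $h$ as vectors indexed by $T$. For $i\neq j$ we have $\langle x_i,x_j\rangle=H_{ij}+g_ig_j-h_ih_j$. Therefore
$$N_T=H_T+gg^\top-hh^\top-\operatorname{diag}(g_i^2)+\operatorname{diag}(h_i^2)\ \preceq\ \lambda I+gg^\top+\operatorname{diag}(h_i^2).$$
The matrix $B=gg^\top+\operatorname{diag}(h_i^2)$ has trace at most $2k|\mu|^2+3|h|^2\le2k|\mu|^2+360\lambda_0\le\gamma$, as required.

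Theorem 2 now gives an output $y$ with
$$\Big|y-\sum_{i\in T}x_i\Big|^2=O\big(k|\mu|^2+k\operatorname{tr}\Sigma+\lambda_0n\big).$$
By (15), $|\sum_{i\in T}z_i|^2\le k\|Z_T\|^2$ obeys the same bound. Dividing by $|T|^2$ and using $\mathbb E|x|^2=|\mu|^2+\operatorname{tr}\Sigma$ proves the theorem. ∎

## 5 Application to the Stochastic Block Model

We now prove Theorem 4. We obtain error $5\delta k$, which is enough after rescaling $\delta$ and $K$.

As a first step, keep each arc independently with a probability $\rho$. This gives an instance of the same model with parameters $(\rho a,\rho b)$. The left side of (1) scales as $\rho^2$ and the right side as $\rho$, so we may assume that (1) holds with equality. Since $\log(e/\alpha)\le2/\sqrt\alpha$, we then have
$$a+b\le\frac{2K}{\delta\alpha^{5/2}}\Big(\frac{a+b}{a-b}\Big)^2.\tag{16}$$

Let $x_i\in\{0,1\}^n$ be the $i$th row of the adjacency matrix. For a set $T$ of size $k$, let $\mu_T$ be the vector equal to $a/n$ on $T$ and $b/n$ elsewhere. The rows in $S$ are i.i.d. with mean $\mu_S$.

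### 5.1 A List of Bounded Size

**Lemma 8.** *In time $2^{\mathrm{poly}(a+b+1/\alpha)}n^{O(1)}$ we can compute a list $\mathcal L$ of $2^{\mathrm{poly}(a+b+1/\alpha)}$ sets of size $k$. With probability at least $1-2e^{-0.09k}$, it contains a set $T_0$ with $|T_0\triangle S|\le\delta k$.*

*Proof.* The covariance $\Sigma$ of a row in $S$ is diagonal and at most $\operatorname{diag}(\mu_S)$. Thus
$$k\|\Sigma\|\le\alpha\max(a,b),\qquad\sqrt k\,\|\Sigma\|_F\le\sqrt k\,|\mu_S|\le\alpha a+\sqrt\alpha\,b,\qquad\mathbb E|x|^2\le\alpha a+b .$$
We may therefore apply Theorem 3 with
$$\lambda_0=2(\alpha a+\sqrt\alpha\,b),\qquad\gamma_0=\lambda_0+\lambda_0^2+a+b .$$
Here $\gamma_0/\lambda_0=O(a+b+1/\alpha)$, and some output satisfies
$$|\hat\mu-\mu_S|^2=O\Big(\frac{a+b/\sqrt\alpha}{k}\Big).$$

Replace each output $\hat\mu$ by the set $T$ of size $k$ that minimizes $|\hat\mu-\mu_T|$. This set is found by sorting coordinates, and it satisfies $|\mu_T-\mu_S|\le2|\hat\mu-\mu_S|$. Since $|\mu_T-\mu_S|^2=|T\triangle S|\,(a-b)^2/n^2$, the accurate output gives a set $T_0$ with
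$$\frac{|T_0\triangle S|}{k}=O\Big(\frac{a+b/\sqrt\alpha}{\alpha^2(a-b)^2}\Big).$$
By (1), this is at most $\delta$ when $K$ is large enough. ∎

### 5.2 Shortening the List by Resilience

Call two sets $T,T'$ of size $k$ *far* if $|T\triangle T'|\ge4\delta k$. Say that row $i$ *prefers $T'$ to $T$* if
$$(a-b)\,\langle x_i,\,1_{T'}-1_T\rangle\ge0 .$$
The next lemma is a variant of the resilience bound that SCV proved for this model.

**Lemma 9.** *With probability at least $1-e^{-k}$, the following holds for all far pairs $T,T'$ with $|T\triangle S|\le\delta k$. Fewer than $\alpha k/4$ rows of $S$ prefer $T'$ to $T$.*

*Proof.* Fix such a pair and let $\ell=|T\triangle T'|$. Since all three sets have size $k$,
$$|T\cap S|-|T'\cap S|=\frac{|T'\triangle S|-|T\triangle S|}2\ \ge\ \frac{\ell-2\delta k}2\ \ge\ \frac\ell4 .$$
Fix also a set $U\subseteq S$ of size $u=\lceil\alpha k/4\rceil$, and let
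$$Y=\operatorname{sign}(a-b)\sum_{i\in U}\langle x_i,\,1_T-1_{T'}\rangle .$$
If every row of $U$ prefers $T'$ to $T$, then $Y\le0$.

The variable $Y$ is a signed sum of $u\ell$ independent Bernoulli variables. Its mean is at least $u\ell|a-b|/(4n)$. Its variance is at most $u\ell M/n$, where $M=\max(a,b)$. Bernstein's inequality and $u\ell\ge\alpha\delta k^2$ give
$$\mathbb P[Y\le0]\le\exp\Big(-\frac{u\ell(a-b)^2}{48nM}\Big)\le\exp\Big(-\frac{\delta\alpha^2(a-b)^2}{48M}\,k\Big)\le\exp\Big(-\frac K{96}\,k\log\frac e\alpha\Big).$$
The last step uses (1). There are at most $2^k(e/\alpha)^{2k}$ triples $(T,T',U)$, so a union bound completes the proof for large enough $K$. ∎

*Proof of Theorem 4.* Compute the list $\mathcal L$ of Lemma 8. Keep a set $T\in\mathcal L$ if there are weights $w^T\in[0,1]^n$ with $\sum_iw_i^T=k$ and
$$\sum_{i\text{ prefers }T'\text{ to }T}w^T_i\le\frac{\alpha k}4\qquad\text{for every }T'\in\mathcal L\text{ far from }T.$$
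This is a linear program. Among the kept sets, greedily choose a maximal family of pairwise far sets, and output it. By (16), the total running time is as claimed.

By Lemma 9, the set $T_0$ is kept, with weights $1_S$. By maximality, some output set $\hat S$ has $|\hat S\triangle T_0|<4\delta k$. Hence $|\hat S\triangle S|\le5\delta k$.

It remains to bound the number $m$ of output sets. If $T$ and $T'$ are two of them, then every row prefers one to the other. Since all weights are at most $1$, this gives $\langle w^T,w^{T'}\rangle\le\alpha k/2$. By Cauchy–Schwarz,
$$m^2\alpha k=\frac{(mk)^2}n\le\Big|\sum_Tw^T\Big|^2\le mk+\frac{m^2\alpha k}2 .$$
Therefore $m\le2/\alpha$. ∎

### 5.3 Undirected Graphs

In the undirected model, the edges touching $S$ are random and Alice chooses the rest. This case reduces exactly to the directed one.

Define $a'$ by $1-(1-a'/n)^2=a/n$. Replace each edge by two independent $\mathrm{Bernoulli}(a'/n)$ arcs, conditioned on at least one being present. If $a=0$, orient the edge uniformly at random instead. Add each loop independently with probability $a'/n$. The rows in $S$ now follow the directed model with parameters $(\rho a,\rho b)$ for a known $\rho\in[1/2,1]$. Theorem 4 therefore holds with $K$ doubled.

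## A Counterexamples to Stronger Forms of Theorem 2

Fix an integer $q\ge3$, and let $\alpha=1/q$ and $k=\alpha n$.

**Proposition 10.** *For every $t\ge4$ there are two configurations of points. Each has $t$ sets $S$ of size $k$ whose sums are pairwise at squared distance at least $k^2$. Moreover:*

1. *In the first, the points are nonnegative, each $S$ is $(2\alpha k,2k)$-nearly orthogonal, and $\operatorname{tr}G_S/k^2$ is as small as we like.*
2. *In the second, some inner products are negative, each $S$ is $(\alpha^2k,2k)$-nearly orthogonal, and $\operatorname{tr}G_S=O(\alpha k^2)$.*

In both cases $\gamma/\lambda$ does not depend on $t$, yet a list with squared error below $k^2/4$ must have at least $t$ elements. In the first case $k^2=\lambda n/2$, so the term $\lambda n$ in Theorem 2 is needed. In the second case the bound of Theorem 2 would be $O(\alpha k^2)$, so nonnegativity is needed as well.

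*Proof.* For the first part, let $\phi(c)=(\sqrt{1-\alpha},\,e_c)\in\mathbb R^{q+1}$ for $c\in[q]$, where $e_c$ is a standard basis vector. Take $R$ copies of the point $\phi(z_1)\otimes\cdots\otimes\phi(z_t)$ for each $z\in[q]^t$. Let $S_j$ consist of the points with $z_j=1$.

The Gram matrix of the vectors $\phi(c)$ has eigenvalues $q,1,\dots,1$. Hence $G_{S_j}$ has top eigenvalue $(2-\alpha)k$, and all its other eigenvalues are at most $(2-\alpha)\alpha k$. Since $N_{S_j}\preceq G_{S_j}$, near-orthogonality follows. The means of the sets $S_j$ have squared norm $2-\alpha$ and pairwise inner products $1$. Their sums are therefore at squared distance $2(1-\alpha)k^2\ge k^2$. Finally, $\operatorname{tr}G_{S_j}=(2-\alpha)^tk$, which is $o(k^2)$ as $R\to\infty$.

For the second part, index the points by $[q]^t$ and again let $S_j=\{z:z_j=1\}$. Let $P$ be the transition matrix that changes every coordinate to a uniformly random different value. Its eigenvalues are $(-1/(q-1))^i$ for $0\le i\le t$, and $i=0$ occurs only for constant vectors. With $J$ the all-ones matrix, it follows that
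$$G=J-nP+\frac n{(q-1)^2}\,I$$
is positive semidefinite, so it is a Gram matrix.

The matrix $P$ vanishes on $S_j\times S_j$. Hence $N_{S_j}=J-I$, $\|G_{S_j}\|\le2k$, and $\operatorname{tr}G_{S_j}=k+kn/(q-1)^2=O(\alpha k^2)$. For $i\ne j$, the vector $1_{S_i}-1_{S_j}$ has squared norm $2(1-\alpha)k\ge k$. It is an eigenvector of $G$ with eigenvalue at least $n/(q-1)\ge k$. The two sums are therefore at squared distance at least $k^2$. ∎
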